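# How Many Correlators Does a Signature Set Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-dimension multiuser detector uses $M$ correlators to identify $K$ active users out of $N$, together with their symbols. We ask how the smallest workable $M$, over all front-ends and detectors, depends on the signature waveforms. For $K=N^{\theta}$, outside a discrete set of exponents, and signal-to-noise ratio $N^{o(1)}$, we answer this for arbitrary crosscorrelations and received powers that meet a separation condition at the matched-filter bank. The threshold is the value of an explicit semidefinite program. Above it, a polynomial-time detector succeeds. Below it, every receiver fails with probability tending to one. The converse rests on a product inequality, which also shows that orthogonal signatures minimize the joint error probability of independent users with a full filter bank. With fewer correlators the ranking reverses: among equal-power signature sets with low crosscorrelations, orthogonal sets need the most correlators. Random signatures at load $\beta$ need fewer by a factor approaching $(1+\sqrt\beta)^2$.

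## I. Introduction

The classical multiuser receiver has one matched filter (MF) per user [1]. When few users are active at a time, much of this hardware observes only noise and interference. Xie, Eldar and Goldsmith [2] proposed the reduced-dimension multiuser detector (RD-MUD), whose $M$ correlating waveforms are combinations of the biorthogonal signatures, with coefficient matrix $A$. They gave sufficient conditions for reliable detection in terms of the coherence of $A$. Coherence guarantees for asynchronous users followed in [6].

In [2], the matrix $A$ is selected without reference to the signatures. Their Gram matrix $G$ enters the guarantee only through the noise penalty $\lambda_{\max}(G^{-1})$, which is smallest for orthogonal signatures. However, one correlator can collect more total energy from correlated signatures than from orthogonal ones. This raises a question that does not appear to have been studied: how many correlators does a given signature set need when the front-end is designed for it?

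For $G=I$, the order of the answer is understood. Noise that precedes compression is amplified by about $N/M$ [4]. Consequently, Gaussian matrices need on the order of $N\log N/\mathrm{SNR}$ rows [3], and order bounds for arbitrary matrices under white input noise appear in [5]. Finer results exist when noise is added after measurement, including the sharp threshold for fixed $K$ [7] and minimax bounds for Gaussian designs [8]. The closest work is that of Ji and Jin [9] and Jin, Zhang and Zhang [10], who find the exponent of the expected number of selection errors for a given design with a sparse Gram matrix. Those results do not optimize over front-ends. Also, a large expected number of errors does not by itself make an error likely.

Here we determine the number of correlators, with its leading constant, as a function of $G$ and the received powers. We show that reliability is governed by a sphere-packing condition on the signals with a bounded number of active users. The number of correlators is then the least trace of a matrix that satisfies this condition. We also evaluate the answer for orthogonal, random and paired signatures.

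Several ingredients have precedents. The reduction to small groups of interfering users, and our two-stage detector, adapt graphlet screening [10]. Trace minimization under distance constraints is used for linear embeddings in [11], and principal-component receivers are classical [12]. For equiprobable messages, the probability of correct decision is a normalized Wills functional. Mourtada [13] proved a comparison theorem for this functional and studied it under Minkowski sums. Our product inequality uses Slepian-type interpolation. We need it for unequal priors and claim no priority for the equiprobable case.

Section II sets up the model, and Section III describes the receiver. Section IV states the performance results, which Section V applies to examples. The proofs of the theorems are in the appendices.

## II. Background

### A. Notation

Logarithms are natural. We write $|x|$ for the number of nonzero entries of a vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semidefinite order. The standard Gaussian tail is $\bar\Phi$. Projectors are orthogonal. Limits are taken as $N\to\infty$, and $c$ denotes a positive constant that may change between statements.

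### B. System Model

As in [2], the received signal over one symbol is
$$y(t)=\sum_{n=1}^N r_nb_ns_n(t)+w(t).$$
The signatures are linearly independent, have unit energy, and have Gram matrix $G$. The amplitudes $r_n\ne0$ are known. The noise is white and Gaussian with variance $\sigma^2$, and $\rho_n=r_n^2/\sigma^2$ is the signal-to-noise ratio (SNR) of user $n$.

We take $b$ uniformly distributed over the vectors in $\{0,\pm1\}^N$ with $|b|=K$. The error probability is $P_e=\mathbb P\{\hat b\ne b\}$. Lower bounds on this average also apply to the worst-case $b$ considered in [2].

Fix an orthonormal basis of the span of the signatures. Let $F$ be the $N\times N$ matrix whose column $f_n$ represents $r_ns_n/\sigma$. With $R=\mathrm{diag}(r_n)$, we have $F^\top F=\sigma^{-2}RGR$. Denote the smallest and largest eigenvalues of this matrix by $\lambda$ and $\Lambda$.

### C. Front-Ends

The MF bank is equivalent to observing $Fb+z$, where $z\sim\mathcal N(0,I)$. A component of a correlating waveform outside the signature span adds only independent noise, so we may discard it. A bank of $M$ real correlators is then equivalent to observing
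$$y=PFb+z, \tag{1}$$
where $P$ projects onto their span and has rank at most $M$. The part of $z$ outside that span is irrelevant. A complex correlator counts as two real ones.

Every projector arises from the construction of [2] if the columns of $A$ are left unnormalized. Indeed, take $a_{mn}=\langle h_m,s_n\rangle$ for a basis $\{h_m\}$ of its range.

## III. Receiver Design

Throughout, $K=N^{\theta+o(1)}$, where $0<\theta<1$ and $1/(1-\theta)$ is not an integer. Set
$$p=\frac KN,\qquad k=\Big\lfloor\frac1{1-\theta}\Big\rfloor .$$
For large $N$,
$$Np^k\ge N^c,\qquad Np^{k+1}\le N^{-c}. \tag{2}$$

### A. The Packing Condition

A *pattern* is a vector $x\in\{0,\pm1\}^N$ with $|x|\le k$. Define the decreasing radii
$$\phi_j=\sqrt{2\log(Np^j)},\qquad 0\le j\le k.$$
To motivate them, consider $N$ small groups of users. About $Np^j$ of the groups have $j$ active members, and the largest of that many standard Gaussian variables is about $\phi_j$.

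A matrix $V$ is a *$\gamma$-packing* if all distinct patterns satisfy
$$\|V(x-x')\|\ge\gamma(\phi_{|x|}+\phi_{|x'|}). \tag{3}$$
Equivalently, the open balls of radius $\gamma\phi_{|x|}$ around the points $Vx$ are disjoint. The largest squared sum of radii occurring in (3) is
$$\tau=(\phi_0+\phi_1)^2=2\big(\sqrt{\log N}+\sqrt{\log K}\big)^2<8\log N.$$
This is the familiar exact-recovery threshold for orthogonal designs [9].

### B. The Front-End

Relax the projector in (1) to a matrix $Q$ between $0$ and $I$, and its rank to the trace:
$$m(\gamma)=\min\big\{\operatorname{tr}Q:\ 0\preceq Q\preceq I,\ \ Q^{1/2}F\text{ is a }\gamma\text{-packing}\big\}. \tag{4}$$
We set $m(\gamma)=\infty$ if no such $Q$ exists. After squaring, each condition (3) is linear in $Q$. Thus (4) is a semidefinite program with $O(N^{2k})$ constraints. For $\theta<1/2$ they reduce to
$$f_n^\top Qf_n\ge\gamma^2\tau,\qquad (f_n\pm f_l)^\top Q(f_n\pm f_l)\ge8\gamma^2\log K\quad(n\ne l). \tag{5}$$

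The value $m(\gamma)$ is convex in $\gamma^2$. Moreover,
$$\frac{m(\gamma)}{\gamma^2}\text{ is nondecreasing},\qquad m(\gamma)\ge\frac{\gamma^2\tau N}{\Lambda}. \tag{6}$$
The first property follows by scaling $Q$ down. The second follows from $\gamma^2\tau N\le\sum_nf_n^\top Qf_n\le\Lambda\operatorname{tr}Q$.

To obtain correlators from $Q$, we group its nearly equal eigenvalues. In a $d$-dimensional eigenspace with eigenvalue $q$, we place slightly more than $qd$ random correlators. Lemma 1 shows that this nearly preserves (3).

### C. The Detector

Given $y=Vb+z$, put $J=V^\top V$ and $u=V^\top y$. The *graph of $J$* joins distinct users $n,l$ when $|J_{nl}|>1$. Since $\sum_lJ_{nl}^2\le\|J\|^2$, its degrees are at most $\|J\|^2$. Give each pattern the score
$$\mathcal L(x)=x^\top u-\tfrac12x^\top Jx+|x|\log p.$$

**Algorithm 1.**

1. Find all patterns with connected support and positive score. Let $\mathcal C$ be the union of their supports.
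2. In each connected component of $\mathcal C$, select the highest-scoring pattern supported there, allowing the zero pattern.
3. Output the sum of the selected patterns.

Forming $u$ from $M$ correlator outputs takes $O(MN)$ operations, as for the decorrelating detector of [2]. If $\|J\|\le N^{o(1)}$ and the graph is precomputed, the remaining steps take $N^{1+o(1)}$ operations with high probability, by the proof of Lemma 2.

## IV. Performance

### A. Independent Messages

We begin with a non-asymptotic inequality.

**Theorem 1.** *Let $X_1,\dots,X_q$ be independent messages with arbitrary distributions on finite sets. Let $g_i$ map the $i$th set into $\mathbb R^d$, and let $z$ be independent standard Gaussian noise. Denote by $P_c$ the largest probability of recovering all messages from $\sum_ig_i(X_i)+z$, and by $P_{c,i}$ the largest probability of recovering $X_i$ from $g_i(X_i)+z$. Then*
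$$P_c\le\prod_{i=1}^qP_{c,i}.$$

The proof is in Appendix A.

Equality holds when the signals of different messages lie in orthogonal subspaces. Hence, for independent users with given powers and a full MF bank, orthogonal signatures minimize the joint error probability at every noise level. The usual argument, which reveals all messages but one, gives only $P_c\le\min_iP_{c,i}$. We need the product because errors near the threshold arise from many individually unlikely events.

### B. The Number of Correlators

**Theorem 2.** *Suppose that $\Lambda\le N^{o(1)}$, and fix $\gamma>0$. There is a constant $c=c(\gamma,\theta)>0$ such that the following hold for large $N$.*

1. *If $\gamma>1$ and $m(\gamma)<\infty$, there is a front-end with at most $m(\gamma)$ correlators for which Algorithm 1 has $P_e\le N^{-c}$.*
2. *If $\gamma<1$ and $m(1)<\infty$, every front-end with at most $m(\gamma)$ correlators, followed by any detector, has $P_e\ge1-\exp(-N^c)$.*

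The proof is in Appendix B. For part 1, we show that the detection problem splits into small groups, within which (3) separates the hypotheses. For part 2, Theorem 1 shows that a reliable front-end can violate (3) only around a small set of users. Adding matched filters near those users then produces a feasible point of (4) at negligible cost.

We call $M^*$ a *threshold* if, for every $\epsilon>0$, some receiver with at most $(1+\epsilon)M^*$ correlators has $P_e\to0$, while all receivers with at most $(1-\epsilon)M^*$ have $P_e\to1$.

*Remarks:*

(1) The hypothesis $m(1)<\infty$ says that the MF bank itself is a $1$-packing. It holds whenever $\lambda\ge8\log N$, and therefore under the minimum-SNR condition of [2].

(2) Scaling $\gamma$ is equivalent to scaling $\sigma$. Theorem 2 therefore determines the number of correlators up to an arbitrarily small relative change in the noise level.

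(3) If also $\lambda\ge8\log N$ and $\Lambda/\lambda=O(1)$, then $m(1)$ is a threshold. To see this, note that $Q=(8\log N/\lambda)I$ is feasible for a fixed $\gamma_0>1$ and has trace $O(m(1))$ by (6). Convexity in $\gamma^2$ then gives $m(\gamma)=(1+O(|\gamma-1|))m(1)$ near $\gamma=1$.

### C. High SNR

By (6), Theorem 2 concerns $M\ge N^{1-o(1)}$. The next result reaches much smaller front-ends.

**Theorem 3.** *Replace the assumption $\Lambda\le N^{o(1)}$ by $\lambda/\log N\to\infty$ and $\Lambda/\lambda\le N^{o(1)}$.*

1. *Suppose $Q$ is feasible in (4) for a fixed $\gamma>1$, and $\|F^\top QF\|\le N^{o(1)}$. Then $\operatorname{tr}Q+O(K\log^2N)$ correlators suffice for $P_e\le N^{-c}$ under maximum likelihood detection.*
2. *Part 2 of Theorem 2 remains valid.*

This is also proved in Appendix B.

### D. Orthogonal Signatures Need the Most Correlators

**Corollary 1.** *Suppose $\min_n\rho_n\ge\gamma^2\tau$. If $G=I$, then*
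$$m(\gamma)=\gamma^2\tau\sum_{n=1}^N\frac1{\rho_n}.$$
*If all $\rho_n=\rho$ and $\max_{n\ne l}|G_{nl}|\le1/(4k)$, then $m(\gamma)$ is at most the orthogonal value $\gamma^2\tau N/\rho$.*

*Proof.* For $G=I$, use the signatures as the basis. The constraints force $Q_{nn}\ge\gamma^2\tau/\rho_n$, and the diagonal matrix with these entries is feasible.

For the second claim, let $\Delta\ne0$ be a difference of patterns. If $|\Delta|=1$, then $\Delta^\top G\Delta\ge1$. If $2\le|\Delta|\le2k$, Gershgorin's theorem gives $\Delta^\top G\Delta\ge\|\Delta\|^2/2\ge1$. Hence $Q=(\gamma^2\tau/\rho)I$ is feasible. ∎

With orthogonal signatures, user $n$ thus costs the fraction $\tau/\rho_n$ of a correlator. The requirement depends on the harmonic mean of the SNRs, whereas the guarantees of [2] depend on their minimum.

## V. Examples

In these examples all amplitudes are equal, and $\rho_n=\rho$.

*1) Random signatures.* Let the signatures be independent uniform unit vectors in $\mathbb R^L$, with $N/L\to\beta\in(0,1)$. The statements below hold with probability tending to one over the signatures.

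Write $s_n=g_n/\|g_n\|$, where $g_n\sim\mathcal N(0,I/L)$, and let $W$ be the Gram matrix of the $g_n$. Its spectrum converges to the Marchenko–Pastur law, and its extreme eigenvalues converge to $(1\pm\sqrt\beta)^2$ [15]. Since $\|g_n\|\to1$ uniformly, $\|G-W\|\to0$.

Let $\kappa(\alpha)$ be the limiting sum of the $\lfloor\alpha N\rfloor$ largest eigenvalues, divided by $N$. This function is continuous and strictly increasing, with $\kappa(1)=1$ and $\kappa(\alpha)/\alpha\to(1+\sqrt\beta)^2$ as $\alpha\to0$. We claim the thresholds
$$M^*=\alpha N\qquad\text{if }\rho=\tau/\kappa(\alpha),\ \ 0<\alpha<1, \tag{7}$$
$$M^*=\frac{\tau N}{(1+\sqrt\beta)^2\rho}\qquad\text{if }\log N\ll\rho\ll\frac{N}{K\log N}. \tag{8}$$

For the lower bounds, any feasible $Q$ satisfies
$$\gamma^2\tau\le N^{-1}\operatorname{tr}(QFF^\top)\le\rho\,[\kappa(\operatorname{tr}Q/N)+o(1)].$$
With Theorem 2, this proves the converse in (7). The converse in (8) follows from (6) and Theorem 3.

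For the upper bounds, fix $0<a\le1$. Let $P_a$ project onto the leading $\lfloor aN\rfloor$ left singular vectors of $[g_1\cdots g_N]$. The matrix $(g_n^\top P_ag_l)$ has bounded norm and an orthogonally invariant distribution. Concentration on the sphere, a union bound and polarization show that its entries are uniformly $\kappa(a)\delta_{nl}+o(1)$. Thus, uniformly over differences of patterns,
$$\|P_aF\Delta\|^2=(1+o(1))\rho\kappa(a)\|\Delta\|^2.$$
In (7), every $P_a$ with $a>\alpha$ is therefore feasible for some $\gamma>1$. This also verifies $m(1)<\infty$. In (8), apply Theorem 3 to $Q=tP_a$ with $t=(1+\epsilon)\tau/(\rho\kappa(a))$, taking $a$ and $\epsilon$ small. Here $\|F^\top QF\|=O(\log N)$, and the term $K\log^2N$ is negligible.

*2) Coefficients chosen independently of the signatures.* In the setting of (8), let $A$ be any matrix of rank $M=o(N)$ that is independent of the signatures. This covers the Gaussian, Fourier and Kerdock choices in [2]. Orthonormalizing its rows does not change $P$, and then
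$$\sum_n\|Pf_n\|^2=\rho\operatorname{tr}\big[(AG^{-1}A^\top)^{-1}\big]=(1+o(1))\rho M(1-\beta).$$
The last step holds because $(AW^{-1}A^\top)^{-1}$ is Wishart with scale $I/L$ and $L-N+M$ degrees of freedom [16, Theorem 3.2.11].

If the average of $\|Pf_n\|^2$ is below a fixed fraction of $\tau$, then a positive proportion of the users violate the first constraint in (5) for some $\gamma<1$. Lemma 3 then gives $P_e\to1$. Such a design therefore needs at least $(1-o(1))\tau N/((1-\beta)\rho)$ correlators, whatever detector or whitening follows it.

The table compares these requirements, in units of the orthogonal value $\tau N/\rho$.

| Load $\beta$ | Optimal front-end | Independent $A$ (lower bound) |
|---|---|---|
| 0.1 | 0.58 | 1.11 |
| 0.5 | 0.34 | 2 |
| 0.9 | 0.26 | 10 |

*3) Correlated pairs.* Collecting the most energy is not always optimal. Let the users form mutually orthogonal pairs, with fixed crosscorrelation $\nu\in[0,1)$ inside each pair. Assume $\theta<1/2$ and $16\log N/(1-\nu)\le\rho\le N^{o(1)}$.

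Let $q_+$ and $q_-$ be the diagonal entries of $Q$ in the sum and difference directions of a pair. At $\gamma=1$, (5) implies
$$\rho[(1+\nu)q_++(1-\nu)q_-]\ge2\tau,\qquad \rho(1-\nu)q_-\ge4\log K.$$
Equality in both minimizes $q_++q_-$, and the resulting diagonal $Q$ satisfies all the constraints. By Remark (3), the threshold is
$$M^*=\frac N\rho\left(\frac{\tau-2\log K}{1+\nu}+\frac{2\log K}{1-\nu}\right).$$
For $\theta=1/4$ and $\nu=0,\ 0.5,\ 0.9$, this is about $4.50,\ 3.67,\ 7.11$ times $N\log N/\rho$. Moderate correlation helps, while strong correlation hurts. For $\nu>0$, a front-end confined to the leading eigenspace cannot distinguish partners at all.

## VI. Conclusions and Discussions

We have expressed the number of correlators needed by a signature set as the value of a semidefinite packing problem. Its solution also specifies an asymptotically optimal front-end. Crosscorrelation can only hurt a full MF bank serving independent users, but it can substantially reduce the size of a front-end designed to exploit it.

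The thresholds are asymptotic, and the achievability statements average over the active set. We have not treated bounded $K$ or the exponents $\theta=1/2,2/3,\dots$, at which $k$ changes. When the SNR grows as a power of $N$, we have proved tightness only under the conditions of Theorem 3. A formula for every signature set in that regime remains open.

## Appendix A: Proof of Theorem 1

By induction, it suffices to treat two messages. Let their signals be $v_i$ and $w_j$, with positive probabilities $\pi_i$ and $\pi'_j$. For $a=(i,j)$ and $0\le t\le1$, define
$$x_a(t)=\big(v_i+tw_j,\ \sqrt{1-t^2}\,w_j\big)\in\mathbb R^{2d}.$$
For $a'=(i',j')$, the inner product $C_{aa'}=\langle x_a,x_{a'}\rangle$ is affine in $t$, with derivative
$$\dot C_{aa'}=\langle v_i,w_{j'}\rangle+\langle v_{i'},w_j\rangle.$$

Let $\zeta$ be standard Gaussian in $\mathbb R^{2d}$, and set
$$\ell_a=\log(\pi_i\pi'_j)+\langle x_a,\zeta\rangle-\tfrac12C_{aa}.$$
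The maximum a posteriori rule for the signals $x_a(t)$ succeeds with probability $\mathbb E\max_ae^{\ell_a}$. This equals $P_{c,1}P_{c,2}$ at $t=0$ and $P_c$ at $t=1$.

Fix $s>1$ and put
$$\Psi=\Big(\sum_ae^{s\ell_a}\Big)^{1/s},\qquad\omega_a=\frac{e^{s\ell_a}}{\sum_{a'}e^{s\ell_{a'}}}.$$
Differentiation with respect to the $\ell_a$ gives
$$\partial_a\partial_{a'}\Psi-\delta_{aa'}\partial_a\Psi=(s-1)\Psi\,(\delta_{aa'}\omega_a-\omega_a\omega_{a'}).$$
The vector $\ell$ is Gaussian with covariance $C$, and its mean has derivative $-\dot C_{aa}/2$. Since $\Psi$ and its derivatives grow at most exponentially, Gaussian interpolation yields
$$\frac{d}{dt}\mathbb E\Psi=\frac12\sum_{a,a'}\dot C_{aa'}\,\mathbb E\big[\partial_a\partial_{a'}\Psi-\delta_{aa'}\partial_a\Psi\big]=\frac{s-1}{2}\,\mathbb E\Big[\Psi\sum_{i,j,i',j'}\omega_{ij}\omega_{i'j'}D\Big],$$
where $D=\langle v_i-v_{i'},w_j-w_{j'}\rangle$.

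Exchanging $j$ and $j'$ changes the sign of $D$. Also,
$$\ell_{ij}+\ell_{i'j'}-\ell_{ij'}-\ell_{i'j}=-tD,$$
because the prior terms and the noise terms cancel. Therefore
$$\sum\omega_{ij}\omega_{i'j'}D=\frac12\sum\omega_{ij'}\omega_{i'j}\,(e^{-stD}-1)D\le0.$$
Thus $\mathbb E\Psi$ is nonincreasing in $t$. The ratio $\Psi/\max_ae^{\ell_a}$ tends to one uniformly as $s\to\infty$, which proves the theorem. ∎

## Appendix B: Proofs of Theorems 2 and 3

Both proofs use three lemmas. The first converts a feasible matrix into correlators.

**Lemma 1.** *Fix $0<\epsilon<1$. Let $0\preceq Q\preceq I$, and let $\mathcal D\subset\mathbb R^N$ be finite and nonempty. There is a projector $P$ with*
$$\operatorname{rank}P\le(1+\epsilon)\operatorname{tr}Q+O_\epsilon\big(\log N\cdot\log(N\#\mathcal D)\big)$$
*such that $w^\top Pw\ge(1-\epsilon)w^\top Qw$ for every $w\in\mathcal D$.*

*Proof.* Raise each eigenvalue $q$ to the least number of the form $(1+\epsilon)^{-j}$, $j\ge0$, that is at least $\max\{q,1/N\}$. The new trace is at most $(1+\epsilon)(\operatorname{tr}Q+1)$. There are $O_\epsilon(\log N)$ distinct eigenvalues $q_j$, with multiplicities $d_j$. In the $j$th eigenspace, choose a uniformly random subspace of dimension
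$$m_j=\min\big\{d_j,\ \lceil q_jd_j+4\epsilon^{-2}\log(2N\#\mathcal D)\rceil\big\}.$$
Let $P$ project onto the sum of these subspaces.

A random $m_j$-dimensional projection retains less than the fraction $(1-\epsilon)m_j/d_j$ of a fixed vector's energy with probability at most $e^{-m_j\epsilon^2/4}$ [14, Lemma 2.2]. No energy is lost when $m_j=d_j$. A union bound over $\mathcal D$ and the at most $N$ eigenspaces shows that $P$ has the required property with probability at least $1/2$. ∎

The second lemma shows that packing is sufficient for detection.

**Lemma 2.** *Suppose $V$ is a $\gamma$-packing for a fixed $\gamma>1$, and $\|V\|\le N^{o(1)}$. Then Algorithm 1 recovers $b$ from $Vb+z$ with error probability at most $N^{-c}$.*

*Proof.* Call a ball of radius $2k(2k+1)+k$ in the graph of $J$ a *neighborhood*. There are at most $N$ neighborhoods, each with $N^{o(1)}$ users. Define
$$\xi_n=\sum_{l\ne n:\ |J_{nl}|\le1}J_{nl}b_l,\qquad Z(x)=\langle Vx,z\rangle-\tfrac12\|Vx\|^2.$$
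Put $\eta=(1-1/\gamma)^2/4$, and fix $c_0>0$ with $1+c_0<(k+1)(1-\theta)$. We first show that each of the following fails with probability at most $N^{-c}$.

- (a) Every neighborhood contains at most $k$ active users.
- (b) Every user satisfies $|\xi_n|\le6(k+1)$.
- (c) Every $x\in\{0,\pm1\}^N$ supported in a neighborhood, with $|x|\le k(k+1)$, satisfies $Z(x)\le(1+c_0)\log N$.
- (d) Whenever patterns $x,x'$ are supported in one neighborhood and $b$ agrees with $x$ on the support of $x$,
$$\langle V(x-x'),z\rangle\ge-(1+\eta)\phi_{|x|}\|V(x-x')\|.$$

For (a), the union bound gives $N^{1+o(1)}p^{k+1}$, and (2) applies.

For (b), consider the *independent prior*, under which the entries of $b$ are independent and equal each of $\pm1$ with probability $p/2$. Our prior is this one conditioned on $|b|=K$. That event has probability at least $1/(N+1)$, since $K$ is a mode of the binomial distribution. Under the independent prior, the inequality $\cosh(tv)-1\le v^2e^t$, valid for $-1\le v\le1$ and $t\ge0$, gives
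$$\mathbb Ee^{t\xi_n}\le\exp(pe^t\|J\|^2).$$
Taking $e^t=p^{-1/2}$ yields $\mathbb P\{|\xi_n|>6(k+1)\}\le3p^{3(k+1)}\le N^{-3}$. Conditioning and a union bound over $n$ prove (b).

For (c), use $\mathbb Ee^{Z(x)}=1$ and Markov's inequality on each of the $N^{1+o(1)}$ vectors.

For (d), there are $N^{1+o(1)}$ pairs. A pair with $|x|=j$ causes failure with probability at most
$$p^je^{-(1+\eta)^2\phi_j^2/2}\le N^{-1}e^{-\eta\phi_k^2},$$
and (2) again applies. From now on, assume (a)–(d).

*Comparison of scores.* Call a set $T$ *isolated* if it lies in a neighborhood and no active user outside $T$ is adjacent to it. Let $x$ equal $b$ on such a set and zero elsewhere. By (a), $x$ is a pattern. For $n\in T$, the interference $\sum_{l\notin T}J_{nl}b_l$ differs from $\xi_n$ by at most $k$, so it is $O(1)$.

Let $x'\ne x$ be a pattern supported in $T$. Write $j=|x|$, $i=|x'|$ and $d=\|V(x-x')\|$. Then
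$$\begin{aligned}\mathcal L(x)-\mathcal L(x')&=\tfrac12d^2+\langle V(x-x'),z\rangle+\tfrac12(\phi_j^2-\phi_i^2)+O(1)\\&\ge\tfrac12(d-\phi_j-\phi_i)(d-\phi_j+\phi_i)-\eta\phi_jd-O(1)\\&\ge\eta d^2-O(1)>0.\end{aligned} \tag{9}$$
Here we used (d), the packing condition $d\ge\gamma(\phi_i+\phi_j)$, and $d^2\ge c\log N$.

*Active users are retained.* By (a), each connected component of the active set has at most $k$ users. It is therefore isolated. Applying (9) with $x'=0$ shows that it lies in $\mathcal C$.

*Components of $\mathcal C$ are small.* Suppose a component is not contained in the neighborhood centered at one of its users, $n_0$. It then contains users $n_0,\dots,n_{2k}$, with $n_i$ at graph distance $(2k+1)i$ from $n_0$. The balls of radius $k$ around these users are disjoint and lie in that neighborhood. By (a), at least $k+1$ of the balls contain no active user.

For $k+1$ such indices $i$, choose a connected pattern $x_i$ of positive score whose support contains $n_i$. Its support and all adjacent users lie in the $i$th ball. Hence (b) gives $Z(x_i)\ge\log(1/p)-O(1)$. Different supports are disjoint and nonadjacent, so $|x_i^\top Jx_{i'}|\le k^2$. It follows that
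$$Z\Big(\sum_ix_i\Big)\ge(k+1)\log(1/p)-O(1),$$
which contradicts (c).

Every component of $\mathcal C$ thus lies in a neighborhood. Since $\mathcal C$ contains all active users, every component is isolated. By (9), Step 2 selects the correct pattern in each one. ∎

The third lemma shows that widespread violations of packing force an error. If $x_n=x'_n\ne0$, setting both entries to zero preserves $x-x'$ and increases the radii. It therefore suffices to impose (3) on *reduced pairs*, meaning distinct patterns that are both supported in $T=\operatorname{supp}(x-x')$. We call $T$ the *footprint* of the pair. It has at most $2k$ users.

**Lemma 3.** *Fix $0<\gamma_1<1$. There is $c_1>0$ such that the following holds for large $N$ and every matrix $V$. If at least $N^{1-c_1}$ reduced pairs with disjoint footprints violate (3) at $\gamma_1$, then every detector based on $Vb+z$ succeeds with probability at most $\exp(-N^{c_1})$.*

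*Proof.* Work under the independent prior. Consider one violating pair $x,x'$, at distance $d=\|V(x-x')\|$, and suppose only the users in its footprint are present. The configuration $x$ has probability $\pi\ge(p/2)^{|x|}(1-p)^{2k}$, and similarly $x'$ has probability $\pi'$. By the Neyman–Pearson lemma, any detector for these users has error probability at least
$$\inf_{t\in\mathbb R}\big[\pi\bar\Phi(t)+\pi'\bar\Phi(d-t)\big].$$
For every $t$, either $t\le\gamma_1\phi_{|x|}$ or $d-t\le\gamma_1\phi_{|x'|}$. Since $p^j=N^{-1}e^{\phi_j^2/2}$, the infimum is at least
$$N^{-1-o(1)}e^{(1-\gamma_1^2)\phi_k^2/2}\ge N^{-1+3c_1}$$
for a sufficiently small $c_1$, by (2).

Apply Theorem 1, with one message for each footprint and one for all remaining users. The success probability is at most $\exp(-N^{2c_1})$. Conditioning on $|b|=K$ multiplies this bound by at most $N+1$. ∎

### Proof of Theorem 2

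*Part 1.* Let $Q$ attain $m(\gamma)$, and choose $\epsilon>0$ with $(1-\epsilon)\gamma>1$. Apply Lemma 1 to $(1-\epsilon)Q$ and the vectors $F(x-x')$, where $x,x'$ are patterns. Then $PF$ is a $(1-\epsilon)\gamma$-packing, and
$$\operatorname{rank}P\le(1-\epsilon^2)m(\gamma)+O(\log^2N)\le m(\gamma),$$
since $m(\gamma)\ge N^{1-o(1)}$ by (6). As $\|PF\|^2\le\Lambda$, Lemma 2 applies.

*Part 2.* Fix $\gamma<\gamma_1<1$, and let $P$ have rank at most $m(\gamma)$. Choose a maximal family of reduced pairs with disjoint footprints that violate (3) at $\gamma_1$ for $V=PF$. By Lemma 3, it suffices to show that the family has at least $N^{1-c_1}$ members.

Suppose it has fewer. The union $U$ of its footprints has at most $2kN^{1-c_1}$ users. By maximality, every reduced pair whose footprint avoids $U$ satisfies (3) at $\gamma_1$.

In the graph of $F^\top F$, at most $N^{1-c_1+o(1)}$ users lie within distance $2k$ of $U$. Add their vectors $f_n$ to the range of $P$, and call the resulting projector $P'$. We claim that $P'F$ is a $\gamma_1$-packing.

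Since $P'\succeq P$, only reduced pairs $x,x'$ whose footprint meets $U$ need checking. Let $T_1$ be a connected component of the footprint that meets $U$. Write $x-x'=\Delta_1+\Delta_2$, where $\Delta_1$ is the part on $T_1$. Then $F\Delta_1$ lies in the range of $P'$. The restrictions of $x,x'$ to $T_1$ are distinct patterns, so $m(1)<\infty$ implies
$$\|F\Delta_1\|\ge\phi_{|x|}+\phi_{|x'|}.$$
No edge joins $T_1$ to the rest of the footprint. Hence $|\langle F\Delta_1,F\Delta_2\rangle|\le\|\Delta_1\|_1\|\Delta_2\|_1\le k^2$. Projecting onto the direction of $F\Delta_1$ gives, for large $N$,
$$\|P'F(x-x')\|\ge\|F\Delta_1\|-\frac{k^2}{\|F\Delta_1\|}\ge\gamma_1(\phi_{|x|}+\phi_{|x'|}).$$
This proves the claim. Using (6),
$$(\gamma_1/\gamma)^2m(\gamma)\le m(\gamma_1)\le m(\gamma)+N^{1-c_1+o(1)}=(1+o(1))m(\gamma),$$
a contradiction. ∎

### Proof of Theorem 3

*Part 1.* Choose $\epsilon$ as above and put $V=(1-\epsilon)Q^{1/2}F$. By Lemma 2, the optimal error probability for $Vb+z$ is at most $N^{-c}$.

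Apply Lemma 1 to $(1-\epsilon)Q$ and all vectors $F(b-b')$ with $|b|=|b'|=K$. There are at most $(2N)^{2K}$ of them. We obtain a projector of rank at most $\operatorname{tr}Q+O(K\log^2N)$ such that
$$\|PF(b-b')\|\ge\|V(b-b')\|\quad\text{for all }b,b'.$$
Mourtada's comparison theorem [13, Theorem 4.1] states that $\int\sup_{v\in\mathcal A}e^{-\|y-v\|^2/2}\,dy$ does not decrease when $\mathcal A$ is replaced by its image under a map that decreases no distance. For equiprobable messages, the maximum likelihood success probability is this integral divided by $(2\pi)^{N/2}$ and by the number of messages. The front-end $P$ is therefore at least as reliable as $V$.

*Part 2.* Construct $U$ as in the proof of Theorem 2, and suppose again that it has at most $2kN^{1-c_1}$ users. Let $E_U$ be the coordinate projector onto $U$. With $\delta=8\log N/\lambda=o(1)$, set
$$Q'=(1-\delta)P+8\log N\;F^{-\top}E_UF^{-1}.$$
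Then $0\preceq Q'\preceq I$, and
$$\Delta^\top F^\top Q'F\Delta=(1-\delta)\|PF\Delta\|^2+8\log N\,\|E_U\Delta\|^2.$$
If the footprint of a reduced pair meets $U$, the second term exceeds $\tau$. Otherwise the pair already satisfies (3) at $\gamma_1$ for $PF$. Thus $Q'$ is feasible at $\gamma_1\sqrt{1-\delta}$.

By (6) and $\Lambda/\lambda\le N^{o(1)}$,
$$\operatorname{tr}Q'\le m(\gamma)+\frac{16kN^{1-c_1}\log N}{\lambda}=(1+o(1))m(\gamma).$$
This contradicts the monotonicity in (6). ∎

## References

[1] S. Verdú, *Multiuser Detection*. Cambridge University Press, 1998.

[2] Y. Xie, Y. C. Eldar and A. Goldsmith, "Reduced-dimension multiuser detection," arXiv:1109.6303.

[3] S. Aeron, V. Saligrama and M. Zhao, "Information theoretic bounds for compressed sensing," arXiv:0804.3439.

[4] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," arXiv:1104.3833.

[5] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," arXiv:1110.4414.

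[6] Y. Chi, Y. Xie and R. Calderbank, "Compressive demodulation of mutually interfering signals," arXiv:1303.3904.

[7] Y. Jin, Y.-H. Kim and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888.

[8] M. Ndaoud and A. B. Tsybakov, "Optimal variable selection and adaptive noisy compressed sensing," arXiv:1809.03145.

[9] P. Ji and J. Jin, "UPS delivers optimal phase diagram in high-dimensional variable selection," *Ann. Statist.*, vol. 40, 2012.

[10] J. Jin, C.-H. Zhang and Q. Zhang, "Optimality of graphlet screening in high dimensional variable selection," *J. Mach. Learn. Res.*, vol. 15, 2014.

[11] C. Hegde, A. C. Sankaranarayanan, W. Yin and R. G. Baraniuk, "NuMax: A convex approach for learning near-isometric linear embeddings," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[12] M. L. Honig and W. Xiao, "Performance of reduced-rank linear interference suppression," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

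[13] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279.

[14] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, 2003.

[15] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
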